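\documentclass[reqno,oneside]{amsart}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{theorem}{section}

\usepackage{amssymb,cite}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\Real}{Re}

\title[]{A $\boldsymbol{Q}$-function Sphere-Packing Bound for Linear Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The error probability of every code for a linear Gaussian channel, with an energy limit on each codeword and no feedback, is bounded below by a single $Q$-function. Let the sphere-packing exponent have value $E$ and slope $-\rho$ at a rate $R$ below capacity. Then a code with at least $(1+2(1+\rho)\sqrt{\rho})/Q(\sqrt{2R})$ words has error probability at least $Q(\sqrt{2E})$, whatever the blocklength, channel matrix, and noise covariance. If the signal-to-noise ratios of the eigenchannels are bounded and $\rho\le\rho_0<1$, this number of words is best possible up to a factor that depends only on those two bounds. For bounded signal-to-noise ratios and a fixed error probability below $1/2$, this determines the third-order term of the normal approximation for an arbitrary spectrum. We obtain the bound by comparing harmonic measures along a path of steepest descent and by giving each codeword its own auxiliary output distribution.
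\end{abstract}

\section{Introduction}

Two equally likely signals at distance $2x$ in standard white Gaussian noise are confused with probability
\[ Q(x)=\frac{1}{\sqrt{2\pi}}\int_x^\infty e^{-t^2/2}\,dt . \]
A lower bound on $Q$ is therefore a lower bound on the error rate of a code with two words. One such bound, due to C\^ot\'e, Psaromiligkos, and Gross~\cite{Cote}, states that for real $x$ and $\kappa>1$,
\begin{equation}\label{EQ:cote}
Q(x)\ge\alpha(\kappa)e^{-\kappa x^2/2},\quad
\alpha(\kappa)=\frac{e^{1/(\pi(\kappa-1)+2)}}{2\kappa}\sqrt{\frac{(\kappa-1)(\pi(\kappa-1)+2)}{\pi}} .
\end{equation}
The purpose of such formulas is to give tractable guarantees on error rates. In practice, however, codes have many words and channels are seldom white. We consider the general linear Gaussian channel
\begin{equation}\label{EQ:channel}
Y=Hx+Z,\qquad Z\sim\mathcal N(0,\Sigma),\qquad \|x\|^2\le S,
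\end{equation}
where $H\ne0$ is a known real matrix, $\Sigma$ is positive definite, and $S>0$. The vector $x$ is an entire codeword, so the model covers parallel channels, fixed multi-antenna channels, intersymbol interference, and colored noise. Messages are equally likely and there is no feedback. We write $M^*(\epsilon)$ for the largest size of a code with average error probability at most $\epsilon$.

In this paper, we show that a single $Q$-function still gives a lower bound on the error rate. If $E$ and $-\rho$ are the value and slope of the sphere-packing exponent at a rate $R$ below capacity, then
\[ M^*\big(Q(\sqrt{2E})\big)\le\frac{1+2(1+\rho)\sqrt\rho}{Q(\sqrt{2R})} . \]
There is no remainder term, and the channel enters only through its exponent. The numerator is at most $5$ above the critical rate, where $\rho\le1$, and it tends to $1$ at capacity. We also prove a matching lower bound on $M^*$ when the signal-to-noise ratios of the eigenchannels are bounded and $\rho\le\rho_0<1$. Under these two conditions, one formula gives $\log M^*(\epsilon)$ to within a bounded number of bits, from fixed $\epsilon<1/2$ down to exponentially small $\epsilon$.

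Precision of this order is known for white noise. Shannon's cone-packing bound~\cite{Shannon} is asymptotically tight up to a constant factor above the critical rate. At fixed error probability, the third-order term is half the logarithm of the blocklength, by the converse of Polyanskiy, Poor, and Verd\'u~\cite{PPV10} and the achievability result of Tan and Tomamichel~\cite{TT15}. Recent work concerns the constant term~\cite{Fourth}. These results use the rotational symmetry of the channel. Without that symmetry, the exponent is due to Ebert~\cite{Ebert} (see also \cite[Sec.~7.5]{Gallager}), sphere-packing bounds with polynomial prefactors are due to Nakibo\u{g}lu~\cite{Nakiboglu}, and the dispersion was found in~\cite{PPV09}. The difficulty is that codewords can divide their energy among the eigenchannels in different ways, and sorting them by their allocations loses a factor that grows with the blocklength. We know of no earlier converse that is tight up to a constant factor for an arbitrary spectrum.

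Several of our ideas have precedents. The reduction to a binary test with a tilted distribution goes back to Shannon, Gallager, and Berlekamp~\cite{SGB}, and we use it in the form of the meta-converse~\cite{PPV10}. Inequalities between a tail probability and the $Q$-function of the root of its exponent are known for binomial, gamma, and some other distributions~\cite{ZS,Harremoes}. Combinations of several auxiliary output distributions appear in~\cite{TT13,Nakiboglu}, and ours is a weighted version of Shtarkov's envelope~\cite{Shtarkov}. Our achievability proof follows the plan of~\cite{TT15}, with estimates that do not need symmetry. We claim no novelty for its conclusion in the case of a fixed number of parallel channels and a fixed error probability.

The next section states the bounds precisely and proves them.

\section{Main Result}

Let $g_1,\dots,g_n$ be the nonzero eigenvalues of $H^{\mathsf T}\Sigma^{-1}H$. After whitening the noise and changing coordinates, (\ref{EQ:channel}) becomes
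\[ Y_j=x_j+Z_j,\quad 1\le j\le n,\qquad \sum_j x_j^2/g_j\le S, \]
with independent standard normal $Z_j$. Logarithms are natural, and rates and exponents refer to the whole block. Each $R>0$ determines a water level $B$ through
\[ b_j=\max\{1,g_jB\},\qquad R=\frac12\sum_j\log b_j . \]
We put $\beta_j=1/b_j$, $\gamma_j=1-\beta_j$, and
\[ A=\frac{S}{2B},\qquad T=\frac12\sum_j\gamma_j,\qquad v=\frac12\sum_j\gamma_j(2-\gamma_j) . \]
Note that $T\le v\le2T$. The capacity $C$ is the value of $R$ at which $T=A$. At that rate, $v$ is the dispersion $V$, and $b_j-1$ is the water-filling signal-to-noise ratio of the $j$th eigenchannel.

For $0<R<C$ we have $T<A$. The function
\[ F(t)=\frac{t}{1+t}\,A-\frac12\sum_j\log(1+t\gamma_j),\qquad t\ge0, \]
then increases up to the unique $\rho>0$ satisfying
\begin{equation}\label{EQ:rho}
A=\frac12\sum_j\frac{(1+\rho)^2\gamma_j}{1+\rho\gamma_j},
\end{equation}
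and decreases afterwards. We set $E=F(\rho)>0$. These are the parametric equations of the sphere-packing exponent~\cite{Ebert,Gallager}, and we take them as its definition.

\begin{theorem}\label{Thm:main}
For every channel \eqref{EQ:channel} and every $0<R<C$, each code with $M$ words has average error probability
\[ \epsilon\ge Q(\sqrt{2E})+e^{R-E}\Big(Q(\sqrt{2R})-\frac{\Gamma}{M}\Big),\qquad \Gamma=1+2(1+\rho)\sqrt\rho . \]
In particular, $M^*\big(Q(\sqrt{2E})\big)\le\Gamma/Q(\sqrt{2R})$.
\end{theorem}

\begin{theorem}\label{Thm:tight}
For any $K>1$ and $0<\rho_0<1$, there is a constant $c(K,\rho_0)>0$ such that
\[ M^*\big(Q(\sqrt{2E})\big)\ge\frac{c(K,\rho_0)}{Q(\sqrt{2R})} \]
for every channel \eqref{EQ:channel} and every $0<R<C$ at which $\max_jb_j\le K$ and $\rho\le\rho_0$.
\end{theorem}

\begin{corollary}\label{Cor:normal}
Let $0<\epsilon<1/2$ and $q=Q^{-1}(\epsilon)$. If $\max_jb_j\le K$ at capacity and $V\ge\max\{1,25q^2\}$, then
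\[ \Big|\log M^*(\epsilon)-\Big(C-q\sqrt V+\frac12\log V\Big)\Big|\le\frac32q^2+c'(K), \]
where $c'(K)$ depends only on $K$.
\end{corollary}

\begin{remark}
Applying (\ref{EQ:cote}) to both $Q$-functions in Theorem~\ref{Thm:main} gives a Chernoff-type lower bound for codes. For any $\kappa>1$ and $0<R<C$, every code with $M\ge\Gamma e^{\kappa R}/\alpha(\kappa)$ words has $\epsilon\ge\alpha(\kappa)e^{-\kappa E}$.
\end{remark}

\subsection{Proof of Theorem~\ref{Thm:main}}
Let
\[ m(x)=e^{x^2/2}Q(x)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-xt-t^2/2}\,dt . \]
The integral shows that $m'<0$ on $\mathbb R$, that $(\log m)'$ is bounded on every half-line $[x_0,\infty)$, and that $(1+x)m(x)$ lies between two positive constants for $x\ge0$.

The first lemma is a converse for binary tests. We write $D(\cdot\|\cdot)$ for relative entropy.

\begin{lemma}\label{Lem:test}
Let $f_0\ne f_1$ be Gaussian densities on $\mathbb R^n$ with covariances $\Sigma_0\preceq\Sigma_1$. For $0<s<1$, let $f$ be the density proportional to $f_0^{1-s}f_1^s$, and let $D_i=D(f\|f_i)$. Then
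\[ \int\min\{e^{D_0}f_0,e^{D_1}f_1\}\ge m(\sqrt{2D_0})+m(\sqrt{2D_1}) . \]
\end{lemma}

\begin{proof}
Take expectations under $f$, and let $X=\log(f_1/f_0)-\EE\log(f_1/f_0)$. Then
\begin{equation}\label{EQ:tilt}
e^{D_0}f_0=e^{-sX}f,\qquad e^{D_1}f_1=e^{(1-s)X}f .
\end{equation}
Put $k(u)=\log\EE e^{uX}$, $r_0=\sqrt{2k(-s)}$, and $r_1=\sqrt{2k(1-s)}$. By (\ref{EQ:tilt}), $r_i=\sqrt{2D_i}$, and the assertion becomes
\begin{equation}\label{EQ:goal}
\EE\min\{e^{-sX},e^{(1-s)X}\}\ge m(r_0)+m(r_1).
\end{equation}

Since $\log(f_1/f_0)$ is a convex quadratic, we can write $X=\sum_j(\frac12\lambda_j(z_j^2-1)+d_jz_j)$ with $\lambda_j\ge0$ and independent standard normal $z_j$. We prove (\ref{EQ:goal}) for every nonzero $X$ of this form with $k(1-s)<\infty$. Adding a small independent normal variable changes both sides continuously, so we may assume that $\lambda_j=0\ne d_j$ for some $j$. We have
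\[ k(u)=\sum_j\Big(-\frac12\log(1-\lambda_ju)-\frac{\lambda_ju}2+\frac{d_j^2u^2}{2(1-\lambda_ju)}\Big)=u^2\int\frac{d\nu(\lambda)}{1-\lambda u}, \]
where $\nu$ is a nonzero positive measure on $[0,\max_j\lambda_j]$. The last step uses $-\log(1-\lambda_ju)-\lambda_ju=u^2\int_0^{\lambda_j}\lambda(1-\lambda u)^{-1}d\lambda$.

These formulas continue $k$ to the upper half-plane $\HH$. There, $1/(1-\lambda u)$ has argument in $[0,\pi-\arg u)$. With the principal square root, the function
\[ \zeta(u)=u\Big(2\int\frac{d\nu(\lambda)}{1-\lambda u}\Big)^{1/2} \]
therefore maps $\HH$ into $\HH$, and $k=\zeta^2/2$. Let $u_0=1/\max_j\lambda_j\in(1-s,\infty]$. Then $\zeta$ continues analytically across $(-\infty,u_0)$, where it is real and increasing, with $\zeta(-s)=-r_0$, $\zeta(0)=0$, $\zeta'(0)>0$, and $\zeta(1-s)=r_1$.

We next construct the path of steepest descent. The boundary behavior of $k$ on $\HH$ is as follows.
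\begin{itemize}
\item On $(-\infty,u_0)$ we have $k\ge0$, with equality only at $0$.
\item At the singular points $1/\lambda_j$ we have $|k|\to\infty$.
\item At all other real points, $\Imag k\ge\pi/2$.
\item At infinity, $k(u)$ is asymptotic to a positive multiple of $u^2$.
\end{itemize}
Hence compact subsets of the half-strip $\{\Real w<0,\ |\Imag w|<\pi/2\}$ have compact preimages in $\HH$. By the argument principle, all points of the half-strip have the same number of preimages. Since $k$ has no zero in $\HH$, the preimages of $-\tau$ tend to $0$ as $\tau\downarrow0$. Near $0$, the equation $\zeta(u)=i\sqrt{2\tau}$ has exactly one solution, and it is simple. The number of preimages is thus one, and we obtain an analytic arc $u(\tau)\in\HH$, $\tau>0$, which starts at $0$ and satisfies
\[ k(u(\tau))=-\tau,\qquad \zeta(u(\tau))=i\sqrt{2\tau} . \]

This arc stays away from the singular points. Indeed, for $u$ in a bounded part of $\HH$, the formula for $k$ gives
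\[ \frac{\Imag k(u)}{\Imag u}\ge\frac12\sum_j\frac{\lambda_j}{|1-\lambda_ju|}-O(1), \]
so $\Imag k>0$ near each $1/\lambda_j$. It follows that $u(\tau)\to\infty$ and $\arg u(\tau)\to\pi/2$ as $\tau\to\infty$.

Fourier inversion and conjugate symmetry give
\[ \EE\min\{e^{-sX},e^{(1-s)X}\}=\frac1\pi\Imag\int_0^{i\infty}\frac{e^{k(u)}\,du}{(u+s)(1-s-u)} . \]
We may move the contour to the arc $u(\tau)$, because $\Real k<0$ on the large circular arcs joining the two contours and the remaining factor is $O(|u|^{-2})$. Let $\theta(u)=\arg(u+s)-\arg(1-s-u)$. This is the sum of the base angles of the triangle with base $[-s,1-s]$ and apex $u$. Integration by parts yields
\begin{equation}\label{EQ:craig}
\EE\min\{e^{-sX},e^{(1-s)X}\}=\frac1\pi\int_0^\infty e^{-\tau}\theta(u(\tau))\,d\tau .
\end{equation}

Let $\theta_*$ be the corresponding sum of angles for the base $[-r_0,r_1]$. The function $\theta-\theta_*\circ\zeta$ is bounded and harmonic on $\HH$. On $(-s,1-s)$, both terms tend to $0$. At real points outside $[-s,1-s]$, we have $\theta\to\pi$, while $\theta_*\le\pi$. Lindel\"of's maximum principle, which allows finitely many exceptional boundary points \cite[Ch.~I]{GM}, shows that the function is nonnegative. Therefore,
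\[ \theta(u(\tau))\ge\theta_*(i\sqrt{2\tau})=\arctan\frac{\sqrt{2\tau}}{r_0}+\arctan\frac{\sqrt{2\tau}}{r_1} . \]
Finally, Craig's formula~\cite{Craig} says that for $r>0$,
\[ m(r)=\frac1\pi\int_0^{\pi/2}e^{-\frac12r^2\tan^2\varphi}\,d\varphi=\frac1\pi\int_0^\infty e^{-\tau}\arctan\frac{\sqrt{2\tau}}{r}\,d\tau . \]
Substitution in (\ref{EQ:craig}) proves (\ref{EQ:goal}).
\end{proof}

\begin{lemma}\label{Lem:E}
For $0<R<C$, we have $\frac{\rho}{1+\rho}\sqrt v\le\sqrt{2E}\le\rho\sqrt v$.
\end{lemma}

\begin{proof}
By (\ref{EQ:rho}) and a differentiation,
\[ 2E=\sum_j\Big(\frac{\rho(1+\rho)\gamma_j}{1+\rho\gamma_j}-\log(1+\rho\gamma_j)\Big)=\sum_j\int_0^\rho\frac{t\gamma_j(2-\gamma_j+t\gamma_j)}{(1+t\gamma_j)^2}\,dt . \]
The integrand lies between $t\gamma_j(2-\gamma_j)/(1+\rho)^2$ and $t\gamma_j(2-\gamma_j)$.
\end{proof}

We now introduce the auxiliary output distributions. Let $W_x$ be the density of $\mathcal N(x,\mathrm I_n)$. For $t\ge0$, let $p_t$ be the centered Gaussian density with independent coordinates of variances $b_j(1+t\gamma_j)\ge1$. Put $s=t/(1+t)$, and let $\widetilde W_{x,t}$ be the density proportional to $W_x^{1-s}p_t^s$. Its coordinates are independent, with means $(1+t\gamma_j)x_j/(1+t)$ and variances $1+t\gamma_j$. Define
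\[ G(t)=\frac12\sum_j\big(t\gamma_j-\log(1+t\gamma_j)\big),\qquad U(x)=\frac12\sum_j\beta_jx_j^2 . \]
Since $\beta_j\le1/(g_jB)$, every codeword has $U(x)\le A$. Direct calculation gives
\begin{align}
D_0(x,t)&:=D(\widetilde W_{x,t}\|W_x)=G(t)+\frac{t^2}{2(1+t)^2}\sum_j\beta_j^2x_j^2,\label{EQ:D0}\\
D_1(x,t)&:=D(\widetilde W_{x,t}\|p_t)=R-T+\frac1{2(1+t)^2}\sum_j(1+t\gamma_j)\beta_jx_j^2,\label{EQ:D1}
\end{align}
and hence
\begin{equation}\label{EQ:sum}
D_0(x,t)+tD_1(x,t)=tR+F(t)-\frac{t}{1+t}\big(A-U(x)\big).
\end{equation}

The Fisher information of the family $p_t$, and the associated distance from $p_\rho$, are
\[ I(t)=\frac12\sum_j\frac{\gamma_j^2}{(1+t\gamma_j)^2},\qquad \ell(t)=\Big|\int_\rho^t\sqrt{I(\tau)}\,d\tau\Big| . \]
We attach to $p_t$ the weight
\[ w(t)=\begin{cases}\exp\big(-\ell(t)^2/(2\rho)\big),&0\le t\le\rho,\\ \exp\big(-\ell(t)^2/(8\rho(1+\rho)^2)\big),&t\ge\rho.\end{cases} \]
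The next lemma assigns a value of $t$ to each codeword. It shows that a codeword whose value is far from $\rho$ has a correspondingly small divergence $D_1$.

\begin{lemma}\label{Lem:match}
If $U(x)\le A$, there is a $t>0$ such that $D_0(x,t)=E$ and $e^{D_1(x,t)}\le e^Rw(t)$.
\end{lemma}

\begin{proof}
By (\ref{EQ:D0}), $D_0(x,t)$ increases continuously from $0$ to $\infty$. Choose $t$ with $D_0(x,t)=E$, and put $\delta=R-D_1(x,t)$. We must show that $\delta\ge-\log w(t)$. Equations (\ref{EQ:sum}), (\ref{EQ:D1}), and (\ref{EQ:D0}) give, respectively,
\begin{equation}\label{EQ:three}
\delta\ge\frac{F(\rho)-F(t)}t,\qquad \delta\ge T-\frac A{1+t},\qquad G(t)\le E .
\end{equation}

Let $\phi_j(\tau)=(1+\tau)/(1+\tau\gamma_j)$. This function is nondecreasing, and $\gamma_j\phi_j\le1$. By (\ref{EQ:rho}),
\[ -F'(\tau)=\frac1{2(1+\tau)^2}\sum_j\gamma_j\big((1+\tau)\phi_j(\tau)-(1+\rho)\phi_j(\rho)\big). \]
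Each bracket has the sign of $\tau-\rho$ and modulus at least $|\tau-\rho|\phi_j(\tau)$. Since $\gamma_j\phi_j\ge\gamma_j^2\phi_j^2$, we get $|F'(\tau)|\ge|\tau-\rho|I(\tau)$, and so
\begin{equation}\label{EQ:gap}
F(\rho)-F(t)\ge\int_\rho^t(\tau-\rho)I(\tau)\,d\tau .
\end{equation}
Note also that $I(\tau)$ is decreasing and $(1+\tau)^2I(\tau)$ is nondecreasing. There are three cases.

\medskip\noindent\textbf{Case 1:} $t\le\rho$

For $\tau\le\rho$ we have $\ell(\tau)\le(\rho-\tau)\sqrt{I(\tau)}$. By (\ref{EQ:gap}) and (\ref{EQ:three}),
\[ \ell(t)^2=2\int_t^\rho\ell(\tau)\sqrt{I(\tau)}\,d\tau\le2\big(F(\rho)-F(t)\big)\le2\rho\delta . \]

\medskip\noindent\textbf{Case 2:} $\rho<t\le\rho(3+2\rho)$

Here $1+t\le(1+\rho)(1+2\rho)$. For $\rho\le\tau\le t$, it follows that
\[ \ell(\tau)\le(\tau-\rho)\sqrt{I(\rho)}\le(1+2\rho)(\tau-\rho)\sqrt{I(\tau)} . \]
The calculation of Case~1 now gives $\ell(t)^2\le2(1+2\rho)t\delta\le8\rho(1+\rho)^2\delta$.

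\medskip\noindent\textbf{Case 3:} $t>\rho(3+2\rho)$

By (\ref{EQ:rho}), $A\le(1+\rho)^2T$. The second inequality in (\ref{EQ:three}) thus gives $\delta\ge\rho T/(1+2\rho)$. Since $G'(\tau)\ge\tau I(\tau)$ and $I$ is decreasing, we have $G(\tau)\ge\tau^2I(\tau)/2$. Since $G$ is convex and $G(0)=0$, we also have $G(\tau)\le\tau E/t$ for $\tau\le t$. Hence $I(\tau)\le2E/(t\tau)$ on $(0,t]$, and integration gives $\ell(t)^2\le8E$. By Lemma~\ref{Lem:E}, $E\le\rho^2T$. Therefore,
\[ \ell(t)^2\le8\rho(1+2\rho)\delta\le8\rho(1+\rho)^2\delta .\qedhere \]
\end{proof}

\begin{lemma}\label{Lem:env}
There is a function $\bar p$ with $\int\bar p\le\Gamma$ such that $w(t)p_t\le\bar p$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Write $(\cdot)_\pm$ for positive and negative parts, and let
\[ \bar p=p_\rho+\int_0^\rho w(\tau)(\partial_\tau p_\tau)_-\,d\tau+\int_\rho^\infty w(\tau)(\partial_\tau p_\tau)_+\,d\tau . \]
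The weight equals $1$ at $\rho$ and decreases away from $\rho$. Integrating $\partial_\tau(w(\tau)p_\tau)$ from $\rho$ to $t$ therefore shows that $w(t)p_t\le\bar p$. The score $\partial_\tau\log p_\tau$ has mean $0$ and variance $I(\tau)$, so $\int(\partial_\tau p_\tau)_\pm\le\frac12\sqrt{I(\tau)}$. Taking $\ell$ as the variable of integration, we obtain
\[ \int\bar p\le1+\frac12\sqrt{\frac{\pi\rho}2}+\frac12\sqrt{2\pi\rho(1+\rho)^2}=1+(3+2\rho)\sqrt{\frac{\pi\rho}8}\le\Gamma .\qedhere \]
\end{proof}

Now consider a code with words $x^{(1)},\dots,x^{(M)}$, disjoint decoding regions $\mathcal D_i$, and conditional error probabilities $\epsilon_i$. For each $i$, choose $t$ by Lemma~\ref{Lem:match} and apply Lemma~\ref{Lem:test} to $f_0=W_{x^{(i)}}$ and $f_1=p_t$. Since $D_1\le R$ and $m$ is decreasing, Lemma~\ref{Lem:env} gives
\[ e^E\epsilon_i+e^R\int_{\mathcal D_i}\bar p\ \ge\ \int\min\{e^{D_0}f_0,e^{D_1}f_1\}\ \ge\ m(\sqrt{2E})+m(\sqrt{2R}) . \]
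Averaging over $i$ yields
\[ e^E\epsilon+\frac{e^R\Gamma}M\ge e^EQ(\sqrt{2E})+e^RQ(\sqrt{2R}), \]
which is Theorem~\ref{Thm:main}.\qed

\begin{remark}
If all the $g_j$ are equal and every codeword has energy exactly $S$, then (\ref{EQ:rho}) and (\ref{EQ:D0}) give $t=\rho$ for every codeword. In that case $\Gamma$ can be replaced by $1$. Letting $n\to\infty$ with $g_j=1$ and $S$ fixed, we then recover the infinite-bandwidth converse $\epsilon\ge Q(\sqrt S-Q^{-1}(1/M))$ of~\cite{PPV11} in the range $0<Q^{-1}(1/M)<\sqrt S$.
\end{remark}

\subsection{Proof of Theorem~\ref{Thm:tight}}
We need two standard estimates, in a form that is uniform in the number of variables. Call $X=\mathrm{const}+\sum_j(\frac12\lambda_jz_j^2+d_jz_j)$ a \emph{form of size $\Lambda$} if the $z_j$ are independent standard normal variables and $|\lambda_j|\le\Lambda$ for all $j$. Its variance is $\sum_j(\frac12\lambda_j^2+d_j^2)$.

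\begin{lemma}\label{Lem:forms}
\textup{(a)} The distribution function of a nonconstant form $X$ of size $\Lambda$ differs by at most $3\Lambda/(2\sqrt{\Var X})$ from the normal distribution function with the same mean and variance.

\textup{(b)} Consider a vector of one or two forms of size $8$ in the same variables, with covariance matrix $\Xi$. It lies in any given unit interval or unit square with probability at most $c_0\det(\mathrm I+\Xi)^{-1/2}$, where $c_0$ is an absolute constant.
\end{lemma}

\begin{proof}
(a) Gaussian integration by parts gives $\EE[(X-\EE X)\psi(X)]=\EE[\Theta\psi'(X)]$ for bounded Lipschitz $\psi$, where $\Theta=\sum_j(\lambda_jz_j+d_j)(\frac12\lambda_jz_j+d_j)$. Stein's method then bounds the difference of the distribution functions by $\EE|1-\Theta/\Var X|$ \cite[Ch.~5]{NP}. It remains to note that $\EE\Theta=\Var X$ and
\[ \Var\Theta=\sum_j\Big(\frac12\lambda_j^4+\frac94\lambda_j^2d_j^2\Big)\le\frac94\Lambda^2\Var X . \]

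(b) Let $k\in\{1,2\}$ be the dimension. Esseen's inequality \cite[Lemma~7.17]{TV} bounds the probability by an absolute constant times the integral of the modulus of the characteristic function over $[-1,1]^k$. At a point $a$ of this cube, the modulus is
\[ \prod_j(1+\lambda_j^2)^{-1/4}\exp\Big(-\frac{d_j^2}{2(1+\lambda_j^2)}\Big), \]
where $\lambda_j,d_j$ are the coefficients of the linear combination determined by $a$. Since $|\lambda_j|\le16$, this is at most $e^{-ca^{\mathsf T}\Xi a}\le e^{2c}e^{-ca^{\mathsf T}(\mathrm I+\Xi)a}$ for an absolute $c>0$. Integration over $\mathbb R^k$ proves the claim.
\end{proof}

In the rest of this subsection, all constants, including those implied by $O(\cdot)$, depend only on $K$ and $\rho_0$. We leave the eigenchannels with $\gamma_j=0$ unused and discard them. The energy constraint is then exactly $U(x)\le A$.

Since $\gamma_j\le\log b_j\le K\gamma_j$, we have $T\le R\le KT$. If $T$ is bounded by a constant, a code with one word proves the theorem. We may therefore assume that $T$ exceeds a sufficiently large constant. Then $1/Q(\sqrt{2R})=O(\sqrt Te^R)$, so it suffices to find a code whose size is a constant multiple of $\sqrt Te^R$.

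Put $h_j=(1+\rho)^2/(1+\rho\gamma_j)\in[1,1+3\rho]$ and $\sigma^2=\sum_j\gamma_j^2\le2T$. We use the coordinates $\xi$ and $\eta$ defined by
\[ x_j=\sqrt{h_j\gamma_j/\beta_j}\,\xi_j,\qquad y_j=\sqrt{b_j(1+\rho\gamma_j)}\,\eta_j . \]
Let $\xi$ be standard normal. Then $U=\frac12\sum_jh_j\gamma_j\xi_j^2$ has mean $A$ by (\ref{EQ:rho}). If $y$ is drawn from $\widetilde W_{x,\rho}$, then
\[ \eta_j=\sqrt{\gamma_j}\,\xi_j+\sqrt{\beta_j}\,z_j,\qquad \xi_j=\sqrt{\gamma_j}\,\eta_j+\sqrt{\beta_j}\,\omega_j, \]
where $z$ is standard normal and independent of $\xi$, and $\omega$ is standard normal and independent of $\eta$. In particular, $y$ has density $p_\rho$.

Our decoder maximizes the metric
\[ J(x,y)=\log\frac{\widetilde W_{x,\rho}(y)}{p_\rho(y)}-R=\frac12\sum_j(\eta_j^2-z_j^2)=\frac12\sum_j(\xi_j^2-\omega_j^2). \]
By (\ref{EQ:tilt}) and (\ref{EQ:sum}),
\begin{equation}\label{EQ:change}
W_x=\widetilde W_{x,\rho}\exp\Big(-E+\rho J+\frac{\rho}{1+\rho}(A-U)\Big).
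\end{equation}
For fixed $\xi$, under $\widetilde W_{x,\rho}$, the metric is a form of size $1$ in $z$. Its mean and variance are
\[ \mu_\xi=\frac12\sum_j\gamma_j(\xi_j^2-1),\qquad v_\xi=\sum_j\Big(\frac12\gamma_j^2+\beta_j\gamma_j\xi_j^2\Big). \]

\begin{lemma}\label{Lem:set}
Let $c_1=660$ and $T\ge36$. There is a constant $c_2$ such that the set $\mathcal S$ of all $\xi$ satisfying
\[ A-c_1\le U\le A,\qquad \mu_\xi\ge-c_1-c_2\rho\sqrt T,\qquad |v_\xi-v|\le c_2\sqrt T \]
has $1/\PP(\mathcal S)=O(1+\sigma)$.
\end{lemma}

\begin{proof}
Let $\mathcal W$ be the event $A-c_1\le U\le A$. The variable $U$ is a form of size $4$, with variance $\varsigma^2\in[\sigma^2/2,8\sigma^2]$. If $\varsigma\ge60$, Lemma~\ref{Lem:forms}(a) gives
\[ \PP(\mathcal W)\ge\PP(A-60\le U\le A)\ge\frac{60}{\sqrt{2\pi e}\,\varsigma}-\frac{12}\varsigma\ge\frac2\varsigma . \]
Suppose instead that $\varsigma<60$. Since $\EE(U-A)^4\le15\varsigma^4$, H\"older's inequality gives $\EE(U-A)_-=\frac12\EE|U-A|\ge\varsigma/\sqrt{60}$. Hence $\PP(U\le A)\ge1/60$ by the Cauchy--Schwarz inequality, and $\PP(\mathcal W)\ge1/60-1/121$ by Chebyshev's inequality. In both cases, $1/\PP(\mathcal W)=O(1+\sigma)$.

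Now let $N=(2\sqrt T)^{-1}\sum_je_j(\xi_j^2-1)$, where $|e_j|\le3\gamma_j$. Then $\EE e^{\pm N}\le e^9$. After tilting by $e^{\pm N}$, the $\xi_j$ remain independent centered normal variables, with variances in $[2/3,2]$. Lemma~\ref{Lem:forms}(b), applied under the tilted law, gives
\[ \EE[e^{\pm N}1_{\mathcal W}]=O\big(1/(1+\sigma)\big)=O\big(\PP(\mathcal W)\big). \]
Thus $\PP(|N|>c_2\mid\mathcal W)\le1/4$ for a large enough $c_2$. The choice $e_j=(h_j-1)\gamma_j/\rho$ gives $N=(U-A-\mu_\xi)/(\rho\sqrt T)$, and the choice $e_j=2\beta_j\gamma_j$ gives $N=(v_\xi-v)/\sqrt T$. Therefore, $\PP(\mathcal S)\ge\PP(\mathcal W)/2$.
\end{proof}

We draw the codewords independently from the law of $x$ conditioned on $\xi\in\mathcal S$. Let $\Pi(y,\tau)$ be the probability that such a word has metric at least $\tau$ at the output $y$. Put $c_3=Q(\sqrt K)$, and call $y$ \emph{good} if $\sum_{j:|\eta_j|\ge1}\gamma_j\ge c_3T$.

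For any fixed $x$, under $\widetilde W_{x,\rho}$, the events $|\eta_j|\ge1$ are independent and have probability at least $c_3$. By Hoeffding's inequality, $y$ fails to be good with probability at most $e^{-c_3^2T}$.

\begin{lemma}\label{Lem:pair}
There is a constant $c_4$ such that $\Pi(y,\tau)\le c_4T^{1/2}e^{-R-\tau}$ for all $y$, and $\Pi(y,\tau)\le c_4T^{-1/2}e^{-R-\tau}$ for good $y$.
\end{lemma}

\begin{proof}
The law of $\xi$ given $\eta$ has density $e^{R+J}$ with respect to the standard normal law. Hence
\begin{equation}\label{EQ:Pi}
\Pi(y,\tau)=\frac{e^{-R}}{\PP(\mathcal S)}\,\EE\big[e^{-J}1\{J\ge\tau,\ \xi\in\mathcal S\}\,\big|\,\eta\big],
\end{equation}
and the first bound follows from Lemma~\ref{Lem:set}.

Given $\eta$, both $U$ and $J$ are forms of size $4$ in $\omega$. The conditional variance of $aU+a'J$ is
\[ \mathcal V=\frac12\sum_j\gamma_j^2(ah_j\beta_j-a')^2+\sum_j\beta_j\gamma_j\eta_j^2(ah_j\gamma_j+a')^2 . \]
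We claim that $a^2\sigma^2+a'^2T=O(\mathcal V)$ for good $y$. By symmetry we may take $a\ge0$. If $a'\ge a/(2K)$, the second sum is at least $c_3a'^2T/K$, and $a^2\sigma^2\le8K^2a'^2T$. If $a'<a/(2K)$, the first term is at least $a^2\sigma^2/(8K^2)$, and
\[ c_3a'^2T\le2\sum_{j:|\eta_j|\ge1}\gamma_j(ah_j\gamma_j+a')^2+32a^2\sigma^2\le(2K+256K^2)\mathcal V . \]
This proves the claim.

By Lemma~\ref{Lem:forms}(b), the pair $(U,J)$ therefore lies in any unit square with conditional probability $O\big(T^{-1/2}(1+\sigma)^{-1}\big)$. In (\ref{EQ:Pi}), the variable $U$ is confined to an interval of length $c_1$. Summing over the ranges $\tau+k\le J<\tau+k+1$, $k\ge0$, and using Lemma~\ref{Lem:set} proves the second bound.
\end{proof}

Let $\Delta\ge c_1$ be a constant to be chosen, and take $M=1+\lfloor\sqrt Te^{R-\Delta}/c_4\rfloor$ words. Given the transmitted word $x$ and the output $y$, the union bound and Lemma~\ref{Lem:pair} show that an error occurs with probability at most $\min\{1,e^{-J-\Delta}\}$ if $y$ is good. For every $y$, it occurs with probability at most $(Te^{-J-\Delta})^\rho$.

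By (\ref{EQ:change}), the error probability $\epsilon_x$ given $x$ satisfies
\[ e^E\epsilon_x\le e^{-\rho(\Delta-c_1)}\Big(\widetilde\EE\,\psi(J+\Delta)+Te^{-c_3^2T}\Big),\qquad \psi(u)=\min\{e^{\rho u},e^{-(1-\rho)u}\}, \]
where $\widetilde\EE$ denotes expectation under $\widetilde W_{x,\rho}$.

For large $T$ and $\xi\in\mathcal S$, we have $T/2\le v_\xi\le3T$. The function $\psi$ has total variation $2$. By Lemma~\ref{Lem:forms}(a), we may therefore replace $J+\Delta$ with $L\sim\mathcal N(\mu_\xi+\Delta,v_\xi)$ at a cost of $O(T^{-1/2})$. The event $L>0$ contributes at most $(1-\rho_0)^{-1}(2\pi v_\xi)^{-1/2}$ to $\EE\psi(L)$. The event $L\le0$ contributes
\[ e^{-(\mu_\xi+\Delta)^2/(2v_\xi)}\,m\Big(\rho\sqrt{v_\xi}+\frac{\mu_\xi+\Delta}{\sqrt{v_\xi}}\Big). \]
Put $r=\sqrt{2E}$. By Lemma~\ref{Lem:E} and the definition of $\mathcal S$, we have $\rho\sqrt{v_\xi}\ge r-c_2\rho$ and $(\mu_\xi+c_1)/\sqrt{v_\xi}\ge-2c_2\rho$. Consequently,
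\begin{equation}\label{EQ:final}
e^E\epsilon_x\le e^{-\rho(\Delta-c_1)}\bigg(m\Big(r-3c_2\rho+\frac{\Delta-c_1}{\sqrt{3T}}\Big)+\frac{c_5}{\sqrt T}\bigg),
\end{equation}
where $c_5$ does not depend on $\Delta$. We show that the right side is at most $m(r)$ for a large enough $\Delta$. Recall that $r\le\rho\sqrt{2T}$.

\medskip\noindent\textbf{Case 1:} $\rho\sqrt T\ge1$

Here $1/m(r)=O(1+r)=O(\rho\sqrt T)$, so $c_5/\sqrt T=O(\rho)m(r)$. Since $\log m$ is Lipschitz on $[-3c_2,\infty)$, we also have $m(r-3c_2\rho)\le e^{O(\rho)}m(r)$. The large bracket in (\ref{EQ:final}) is thus at most $e^{O(\rho)}m(r)$, uniformly in $\Delta\ge c_1$. Any sufficiently large $\Delta$ will do.

\medskip\noindent\textbf{Case 2:} $\rho\sqrt T<1$

Here $r\le\sqrt2$. The argument of $m$ in (\ref{EQ:final}) is at least $r+\Delta'/\sqrt T$, where $\Delta'=(\Delta-c_1)/\sqrt3-3c_2$. Let $c_6=\min_{[0,3]}|m'|>0$. Choose $\Delta$ large enough for Case~1 and so that $c_6\Delta'\ge c_5$, and then require $T\ge\Delta'^2$. The bracket is then at most $m(r)-(c_6\Delta'-c_5)/\sqrt T\le m(r)$.

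\medskip

In both cases, $\epsilon_x\le e^{-E}m(r)=Q(\sqrt{2E})$ for every $\xi\in\mathcal S$. Some code in the ensemble therefore has average error probability at most $Q(\sqrt{2E})$. It satisfies the energy constraint and has at least $\sqrt Te^{R-\Delta}/c_4$ words.\qed

\subsection{Proof of Corollary~\ref{Cor:normal}}
The quantities $E$, $\rho$, and $v$ are continuous and piecewise smooth in $R\in(0,C)$, and $E\to0$ as $R\to C$. On an interval where exactly $n'$ of the $\gamma_j$ are positive, we have $B\,dR/dB=n'/2$. Since $F'(\rho)=0$, equation (\ref{EQ:rho}) gives
\[ B\frac{dE}{dB}=-\frac{\rho A}{1+\rho}-\frac12\sum_{j:\gamma_j>0}\frac{\rho\beta_j}{1+\rho\gamma_j}=-\frac{\rho n'}2 . \]
Thus $dE/dR=-\rho$, as stated in the introduction. With $r=\sqrt{2E}$, Lemma~\ref{Lem:E} yields
\begin{equation}\label{EQ:ode}
\sqrt v-r\le-\frac{dR}{dr}=\frac r\rho\le\sqrt v .
\end{equation}

From $v=\frac12\sum_j(1-b_j^{-2})$ we get $0\le dv/dR\le2$. Hence $V\le2C$ and $0\le V-v\le2(C-R)$. The upper bound in (\ref{EQ:ode}) gives $C-R\le r\sqrt V$, and so $\sqrt v\ge v/\sqrt V\ge\sqrt V-2r$. Integrating the lower bound in (\ref{EQ:ode}), we arrive at
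\begin{equation}\label{EQ:R}
C-r\sqrt V\le R\le C-r\sqrt V+\frac32r^2 .
\end{equation}

As $R\to0$, the lower limit of $r$ is at least $C/\sqrt V\ge\sqrt V/2>q$. We can therefore choose $R$ with $r=q$, that is, with $Q(\sqrt{2E})=\epsilon$. At this rate, $\max_jb_j\le K$, and Lemma~\ref{Lem:E} gives $\rho/(1+\rho)\le q/(\sqrt V-2q)\le1/3$, so $\rho\le1/2$. Theorems~\ref{Thm:main} and~\ref{Thm:tight} now show that $\log M^*(\epsilon)$ differs from
\[ -\log Q(\sqrt{2R})=R-\log m(\sqrt{2R}) \]
by at most a constant depending on $K$. Finally, $3V/10\le R\le C\le KV$ and $V\ge1$, so $-\log m(\sqrt{2R})$ differs from $\frac12\log V$ by at most another such constant. Together with (\ref{EQ:R}), this proves the corollary.\qed

\end{document}
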